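\documentclass[a4paper,10pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{cor}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cF}{\mathcal{F}}

\title{\textbf{Stationary Fractional Bessel Process with Constant Drift:
Mittag-Leffler Trees and Fractional Dynamics without Aging}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent\textbf{Abstract.}
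A diffusion time-changed by an inverse $\alpha$-stable subordinator is not
stationary, and its fractional transition density describes only transitions out
of time zero. We prove that, for every $0<\alpha<1$ and every Markov process with a
reversible probability distribution, there is a strictly stationary process with the
fractional transition law between \emph{any} two times. It is weakly mixing if the
Markov process is ergodic. Conversely, existence for all $\alpha$ forces
reversibility. The proof constructs a stationary path in a random real tree whose
distances have exactly the Mittag-Leffler distribution. For $\alpha$ close to one, no
path on the real line has this property. In particular, we obtain a continuous,
stationary, ergodic and long-range dependent version of the fractional Bessel process
with constant negative drift. The Markovian two-queue polling system, whose workload
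has a Bessel heavy-traffic limit, has no stationary fractional version of any order.

\bigskip
\noindent\textbf{Key words.} Fractional Bessel process, Fractional Fokker--Planck
equation, Stationary process, Mittag-Leffler distribution, Real tree, Long-range
dependence, Queueing theory.

\bigskip
\noindent\textbf{Mathematics Subject Classification (2020):} 60G10, 60G22, 60J60,
35R11, 60K25.

\section{Introduction}

The Bessel process with constant drift describes the workload of a two-queue polling
system in heavy traffic (\cite{CPR}), and its spectral expansion was found by Linetsky
(\cite{Lin}). Papi\'c (\cite{Pap}) evaluated this process at an independent inverse
$\alpha$-stable subordinator $E(t)$ and computed the resulting transition density
$p_\alpha$. For negative drift the gamma equilibrium is preserved, and the correlation
with a fixed time decays like $t^{-\alpha}$. The fractional Pearson diffusions of
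\cite{LMS1,LMS2} have the same features. Such models combine a prescribed marginal
distribution, an explicit transition density and long memory.

They are not stationary, however, even when started in equilibrium. The density
$p_\alpha(x,t;y)$ governs the passage from time $0$ to time $t$, but not the passage
from $s$ to $s+t$. In fact, the probability of any motion during $[s,s+t]$ tends to
zero as $s\to\infty$. This is known as aging, and it comes with time averages that
remain random in the limit (\cite{BB,Bus}). We ask whether these features are forced by
the fractional equation, or only by the usual way of solving it. Is there a stationary
ergodic process for which $p_\alpha$ is the transition density between any two times?
Since $p_\alpha$ does not satisfy the Chapman--Kolmogorov equation, it is not clear that
these two-dimensional distributions are even compatible.

We show that the answer is positive for every $0<\alpha<1$, and not only for the Bessel
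process. Every Markov process with a reversible probability distribution has a
stationary fractional version, which is weakly mixing when the Markov process is
ergodic (Theorem \ref{main}). The only regularity assumptions are a Polish state space
and strong continuity of the semigroup. Conversely, a Markov process that has such
versions of all orders is reversible. The main step is the construction of a random
path in a real tree such that the distance between its positions at any two times $s$
and $t$ is distributed as $E(|t-s|)$ (Theorems \ref{tree} and \ref{mixing}). The Markov
process is then run along the branches of this tree.

The closest earlier results concern real-valued clocks. For $\alpha=1/2$ the variable
$E(t)$ is distributed as the absolute value of a Brownian motion. This links the
iterated and Brownian-time processes of \cite{Bur,AZ} with the fractional equation of
order $1/2$ (\cite{BMN}). Schneider's grey Brownian motion (\cite{Sch,MP}) has
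stationary increments and solves the fractional equation without drift. Used as clocks,
these processes immediately give stationary versions for $\alpha\le1/2$. But grey
Brownian motion is a fractional Brownian motion multiplied by one random variable, so
for $\alpha<1/2$ the clock is not ergodic (\cite{MP,MG}). We know of no earlier
construction for general reversible processes when $\alpha>1/2$, nor of an ergodic one
for general $\alpha$. Proposition \ref{scalar} shows that no real-valued clock exists
when $\alpha$ is close to one.

Several ingredients are classical: Markov chains indexed by trees (\cite{BP}), real
trees (\cite{Bun,Eva}), and combs as a mechanism for subdiffusion (\cite{WH}). Treating
the index of the Mittag-Leffler distribution as an evolution parameter is an idea found
in \cite{Moh}. We lower the index from $1$ to $\alpha$ in small steps, each of which
assembles independent copies of the current tree into a comb. The distances then come
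out slightly wrong. The key observation is that the first-order error has a definite
sign and can be cancelled by a random contraction of the metric.

Section \ref{sec2} recalls the Bessel process and formulates the problem. Section
\ref{sec3} contains the construction of the tree, the main theorem and the correlation
structure of the stationary fractional Bessel process. Section \ref{sec4} treats
queueing models.

\section{Bessel process and its fractional transition density}\label{sec2}

Let $\mu<0$ and $\nu>-1$, $\nu\ne-1/2$. The Bessel process with constant drift is the
diffusion $X$ on $[0,\infty)$ with generator
\begin{equation}\label{gen}
\cG f(x)=\frac12f''(x)+\Big(\frac{\nu+1/2}{x}+\mu\Big)f'(x),
\qquad \lim_{x\downarrow0}x^{2\nu+1}f'(x)=0 .
\end{equation}
It is reversible with respect to the gamma density
\[
\pi(x)=\frac{(2|\mu|)^{2\nu+2}}{\Gamma(2\nu+2)}\,x^{2\nu+1}e^{-2|\mu|x},
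\]
and $0$ is a simple isolated eigenvalue of $\cG$ in $L^2(\pi)$ (\cite{Lin}). We write
$p(x,t;y)$ for the density of $X(t)$ given $X(0)=y$.

Throughout, $\alpha\in(0,1)$ is fixed and $E(t)$ is the inverse of the subordinator with
Laplace exponent $s^\alpha$. We use the following standard facts (see \cite{MS,MP}).
The variable $E(t)$ has a density $f_t$ and is distributed as $t^\alpha M$, where
$M=E(1)$. Moreover,
\begin{equation}\label{ML}
\EE M^k=\frac{k!}{\Gamma(1+\alpha k)},\qquad
f_1(x)=\frac1\pi\sum_{k\ge0}\Gamma(\alpha(k+1))\sin\big(\pi(1-\alpha)(k+1)\big)\frac{x^k}{k!},
\end{equation}
and $\EE e^{-\lambda E(t)}=\mathcal E_\alpha(-\lambda t^\alpha)$, where
$\mathcal E_\alpha$ is the Mittag-Leffler function. The symbol $\tau_p$ always denotes
an exponential variable of rate $p$, independent of everything else. Then
\begin{equation}\label{exp}
\EE e^{-\lambda E(\tau_p)}=\frac{p^\alpha}{p^\alpha+\lambda}.
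\end{equation}
The transition density of the fractional Bessel process $X(E(t))$ is
\[
p_\alpha(x,t;y)=\int_0^\infty p(x,u;y)f_t(u)\,du .
\]
Its spectral representation is the main result of \cite{Pap}.

More generally, by a \emph{Markov semigroup} we mean a Markov transition function $(T_t)$
on a Polish space, with an invariant probability distribution $\pi$, which is strongly
continuous on $L^2(\pi)$. Its generator is again denoted by $\cG$. It is
\emph{reversible} if each $T_t$ is self-adjoint. A reversible semigroup is
\emph{ergodic} if $T_tf\to\pi(f)$ in $L^2(\pi)$ as $t\to\infty$, for all $f$. Put
\[
T^\alpha_t=\int_0^\infty T_u\,f_t(u)\,du,\qquad T_0^\alpha=\mathrm{Id}.
\]
For $f$ in the domain of $\cG$, the function $u=T_t^\alpha f$ solves the Caputo
fractional Cauchy problem $\partial_t^\alpha u=\cG u$, $u(0)=f$ (\cite{BM}).

\begin{definition}
A \emph{stationary fractional version of order $\alpha$} of $(T_t)$ is a strictly
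stationary process $(Y(t),\,t\in\R)$ such that, for all $s\le t$ and all bounded
measurable $f,g$,
\begin{equation}\label{version}
\EE\big[f(Y(s))\,g(Y(t))\big]=\int f\;T^\alpha_{t-s}g\;d\pi .
\end{equation}
\end{definition}

A stationary process is \emph{weakly mixing} if
$T^{-1}\int_0^T|\Cov(F,H_t)|\,dt\to0$ for all bounded measurable functions $F,H$ of
finitely many coordinates, where $H_t$ is the translate of $H$ by $t$. By Wiener's
theorem on spectral measures it suffices to check this for $H=F$ in a class that is
dense in $L^2$. Weak mixing implies ergodicity of the process and of each of its
equally spaced samples.

\section{Stationary fractional Bessel process}\label{sec3}

\subsection{Tree clocks}

Suppose that $Z$ is a real process with stationary increments and that $|Z(t)-Z(s)|$
is distributed as $E(|t-s|)$. If $X$ is an independent two-sided stationary reversible
Markov process, then $X(Z(t))$ satisfies \eqref{version}. Such a $Z$ is never monotone,
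since $\EE E(t)$ is not linear in $t$. Giving up monotonicity is not enough.

\begin{prop}\label{scalar}
If $\alpha<1$ is sufficiently close to $1$, there are no real random variables
$Z(0),Z(1),Z(2)$ such that $|Z(t)-Z(s)|$ is distributed as $E(|t-s|)$ for all
$s,t\in\{0,1,2\}$.
\end{prop}

\begin{proof}
Let $a=|Z(1)-Z(0)|$, $b=|Z(2)-Z(1)|$ and $c=|Z(2)-Z(0)|$. On the line, $a+b-c$ equals
either $0$ or $2(\max(a,b)-c)$. It is therefore at most
$2(z-c)^++2(a-z)^++2(b-z)^+$, where we take $z=1.1$. Hence
\begin{equation}\label{three}
\frac{2-2^\alpha}{\Gamma(1+\alpha)}\le2\,\EE(z-2^\alpha M)^++4\,\EE(M-z)^+ .
\end{equation}
Let $\varepsilon=1-\alpha\to0$. The left side is $(2\log2+o(1))\varepsilon$. For
$\alpha\ge1/2$ we have $\Gamma(\alpha(k+1))\le\Gamma(\alpha)k!$, so \eqref{ML} gives
$f_1(x)\le\varepsilon\Gamma(\alpha)(1-x)^{-2}$ on $(0,1)$. Thus
\[
\EE(z-2^\alpha M)^+\le\varepsilon\Gamma(\alpha)\int_0^z\frac{y\,dy}{2^\alpha-y}
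=\big(2\log\tfrac{20}{9}-1.1+o(1)\big)\varepsilon\le\frac\varepsilon2
\]
for small $\varepsilon$. With $k=\lfloor1/\varepsilon\rfloor$ we have $1+\alpha k\ge k$,
so $\EE(M-z)^+\le z^{1-k}\EE M^k\le kz^{1-k}=o(\varepsilon)$. Since $2\log2>1$, this
contradicts \eqref{three}.
\end{proof}

We therefore let the clock move in a tree. A pseudometric $d$ is the distance between
points of a real tree if and only if it satisfies the four-point condition
(\cite{Bun,Eva})
\[
d(s,t)+d(u,v)\le\max\{d(s,u)+d(t,v),\ d(s,v)+d(t,u)\}.
\]

\begin{definition}
A \emph{tree clock} is a random continuous pseudometric $d$ on $\R$ which satisfies the
four-point condition and whose law is invariant under translations and reflections of
$\R$. Its \emph{transform} is $G(p,\lambda)=\EE e^{-\lambda d(0,\tau_p)}$, for
$p,\lambda>0$.
\end{definition}

Thus $d(s,t)$ is the distance between $\gamma(s)$ and $\gamma(t)$, where $\gamma$ is a
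continuous path in a real tree. By \eqref{exp}, we are looking for a tree clock with
transform $g_\alpha$, where
\[
g_a(p,\lambda)=\frac{p^a}{p^a+\lambda}.
\]
The ordinary distance $|t-s|$ has transform $g_1$.

We now define an operation on tree clocks. Fix $R\ge3$ and $\eta>0$ with
$\eta\log^2R\le1/4$, and put
\[
I=[2/R,\,2R],\qquad\theta=1-\eta\log R,\qquad\ell=1+\eta\log R .
\]
To a copy of $\R$, called the backbone, attach segments, called teeth. Their positions
$b$ and heights $h$ form a Poisson process with intensity
$\frac\eta2\big(\int_I\rho e^{-\rho h}d\rho\big)\,dh\,db$. A particle moves along the
backbone from left to right, spending time $\theta$ per unit length. Whenever it meets a
tooth, it goes to the tip and back at unit speed. The mean time spent per unit length of
backbone is $\theta+\eta\int_Id\rho/\rho=\ell$. We take the stationary version of this
alternating renewal process. Let $y_0(t)$ be the backbone coordinate, with $y_0(0)=0$.
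For $i\ge1$ let $y_i(t)$ be the height of the particle in the $i$th tooth, which is zero
when the particle is elsewhere.

Given a tree clock $d$, take copies $d^0,d^1,\dots$, independent of each other and of the
comb, and define
\begin{equation}\label{comb}
(\cC d)(s,t)=\sum_{i\ge0}d^i\big(y_i(s),y_i(t)\big).
\end{equation}
This is the distance in the tree obtained by gluing $\gamma^i(0)$ to $\gamma^0(b_i)$ for
every tooth $i$. Up to relabelling the teeth and translating or reflecting the backbone,
the motion is invariant in law under translations and reflections of time. Hence $\cC d$
is again a tree clock. Put
\[
\sigma(p)=\theta+\eta\int_I\frac{d\rho}{\rho+2p}=1+\eta L(p),\qquad
L(p)=\log\frac{R+p}{Rp+1}.
\]
The number $L(p)$ lies between $0$ and $-\log p$, and $|L(p)|\le\log R$.

\begin{lemma}\label{children}
Let $\sigma=\sigma(p)$. The nonzero increments $|y_i(\tau_p)-y_i(0)|$ are distributed as
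conditionally independent exponential variables with the following random rates.
\begin{itemize}
\item[(a)] With probability $\sigma/\ell$, the times $0$ and $\tau_p$ do not belong to
the same tooth. In this case the backbone increment has rate $\sigma p$. Each of the two
times, independently, contributes at most one further increment. It contributes one of
rate $p+\rho$ with probability $\frac\eta\sigma\frac{d\rho}{\rho+2p}$, $\rho\in I$.
\item[(b)] With probability $\frac\eta\ell\frac{2p\,d\rho}{\rho(\rho+2p)}$, $\rho\in I$,
the two times belong to the same tooth, and there is a single increment, of rate
$p+\rho$.
\end{itemize}
\end{lemma}

\begin{proof}
By stationarity, the required law is $p/\ell$ times the expected measure, per unit
length of backbone, of the pairs $s<t$ weighted by $e^{-p(t-s)}ds\,dt$. By Mecke's
formula for the Poisson process, in case (a) this weight is the product of a backbone
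factor and two endpoint factors.

A tooth with parameter $\rho$ has a duration with Laplace transform $\rho/(\rho+2p)$.
Crossing a backbone interval of length $x$, with all its teeth, therefore has weight
$e^{-\sigma px}dx$. An endpoint on the backbone has weight $\theta$. A tooth with
parameter $\rho$ reaches height $x$ with probability $e^{-\rho x}$. That height is then
visited twice, and the time between the visits again has Laplace transform
$\rho/(\rho+2p)$. So an endpoint at height $x$ in such a tooth has weight
\begin{equation}\label{endpoint}
\frac\eta2\,e^{-(p+\rho)x}\Big(1+\frac\rho{\rho+2p}\Big)d\rho\,dx
=\frac{\eta\,d\rho}{\rho+2p}\,(p+\rho)e^{-(p+\rho)x}dx .
\end{equation}
Each endpoint factor has total mass $\sigma$, and
$(p/\ell)\,\sigma^2/(\sigma p)=\sigma/\ell$. This proves (a).

In case (b), heights $v$ and $v+x$ correspond to four pairs of times. Two pairs lie on
one side of the tip and two straddle it. Their total weight is \eqref{endpoint}
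multiplied by $2e^{-\rho v}dv$. Integrating over $v$ and multiplying by $p/\ell$ gives
(b).
\end{proof}

We call these rates the \emph{children} of $p$. The backbone rate in (a), or the only
rate in (b), is the \emph{principal} child. The others are \emph{side} children. If $d$
has transform $G$, the transform $\cC G$ of $\cC d$ is the expected product of
$G(\cdot,\lambda)$ over the children. Omitting $\lambda$,
\begin{equation}\label{CG}
\cC G(p)=\frac\sigma\ell\,G(\sigma p)
\Big(1-\frac\eta\sigma\int_I\frac{1-G(p+\rho)}{\rho+2p}\,d\rho\Big)^2
+\frac\eta\ell\int_I\frac{2p\,G(p+\rho)}{\rho(\rho+2p)}\,d\rho .
\end{equation}

\subsection{Construction of the Mittag-Leffler tree clock}

Two estimates precede the construction. For $0<a\le1$ write $a'=a(1-\eta)$ and define
\[
h_a(p)=\max\{p^{-2},p^{-a/2}\},\qquad
\|G\|_a=\sup_{p,\lambda>0}\frac{|G(p,\lambda)|}{\lambda h_a(p)} .
\]
The function $h_a$ is decreasing, and $h_a\le h_{a'}$.

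\begin{lemma}\label{lyap}
The expected value of $h_a$ at the principal child of $p$ is at most $e^\eta h_{a'}(p)$.
The expected sum of $h_a$ over the side children is at most $(4\eta/a)h_{a'}(p)$. In
particular, the expected sum over all children is at most $(1+6\eta/a)h_{a'}(p)$.
\end{lemma}

\begin{proof}
The principal child is at least $p$, except in case (a) with $p>1$. In that case
$\log\sigma\ge\eta L-\eta^2L^2$, so $\sigma p\ge e^{-\eta/4}p^{1-\eta}$. Hence
$h_a(\sigma p)\le e^{\eta/2}h_a(p^{1-\eta})=e^{\eta/2}h_{a'}(p)$. For the side children
use $h_a(p+\rho)\le(1+\rho/p)^{-a/2}h_a(p)$. Their expected sum is at most
$2\eta h_a(p)\int_0^\infty(1+\xi)^{-1-a/2}d\xi=(4\eta/a)h_a(p)$.
\end{proof}

For $a\in[\alpha,1]$ and $\xi>0$ put
\begin{equation}\label{ca}
c_a(\xi)=\frac2{\xi+2}\Big(\frac1{(1+\xi)^a-1}-\frac1\xi\Big).
\end{equation}
Since $(1+\xi)^a\le1+\xi$, this function is \emph{nonnegative}. If $\eta$ is small enough
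in terms of $R$ and $\alpha$, we may therefore define a random variable $W_a\in(0,1]$
which equals $(1+\xi)^{-a}$ with probability $\eta c_a(\xi)d\xi$, $\xi\in I$, and equals
$1$ otherwise. Taking it independent of $\cC d$, we obtain a tree clock and its
transform:
\[
K_ad=W_a\cdot\cC d,\qquad K_aG(p,\lambda)=\EE\,(\cC G)(p,W_a\lambda).
\]
Dropping the term $1/\xi$ in \eqref{ca} gives
\begin{equation}\label{cbound}
c_a(\xi)\big(1-(1+\xi)^{-a}\big)\le2(1+\xi)^{-1-\alpha},\qquad
\EE(1-W_a)\le2\eta/\alpha .
\end{equation}

\begin{lemma}\label{step}
There are constants $e_R$ and $C_R$, depending only on $R$ and $\alpha$, with $e_R\to0$
as $R\to\infty$, such that the following holds. If $\eta$ is small enough in terms of $R$
and $\alpha$, then for every $a\in[\alpha,1]$ and every transform $G$,
\[
\|K_aG-g_{a'}\|_{a'}\le(1+6\eta/\alpha)\,\|G-g_a\|_a+e_R\,\eta+C_R\,\eta^2 .
\]
\end{lemma}

\begin{proof}
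For numbers in $[0,1]$, a difference of products is at most the sum of the differences.
Lemma \ref{lyap} and $W_a\le1$ therefore give
\[
\|K_aG-K_ag_a\|_{a'}\le(1+6\eta/\alpha)\|G-g_a\|_a .
\]
It remains to compare $K_ag_a$ with $g_{a'}$. Write $z=\lambda p^{-a}$,
$D=p\,\partial_p$, and
\[
g=g_a(p,\lambda)=\frac1{1+z},\qquad
g^\xi=g_a\big(p(1+\xi),\lambda\big)=g_a\big(p,(1+\xi)^{-a}\lambda\big).
\]
Each of $|Dg|$, $|D^2g|$ and $1-g^\xi$ is at most $\min(z,1)$. Direct calculation gives
\begin{equation}\label{key}
0\le g^\xi-g\le z\big(1-(1+\xi)^{-a}\big),\qquad
g\,(1-g^\xi)=\frac{g^\xi-g}{(1+\xi)^a-1}.
\end{equation}

Below, the constants in $O_R(\cdot)$ depend only on $R$ and $\alpha$. The measures
$d\rho/(\rho+2p)$ and $2p\,d\rho/(\rho(\rho+2p))$ have mass at most $2\log R$ on $I$, and
the probabilities of cases (a) and (b) add up to one. Substituting $\rho=p\xi$ in
\eqref{CG} and expanding in $\eta$, we get
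\begin{align*}
\cC g_a-g&=\eta L(p)Dg-\eta\int_{I/p}\frac2{\xi+2}
\Big(g(1-g^\xi)-\frac{g^\xi-g}{\xi}\Big)d\xi+O_R(\eta^2z)\\
&=\eta L(p)Dg-\eta\int_{I/p}c_a(\xi)(g^\xi-g)\,d\xi+O_R(\eta^2z),
\end{align*}
where the second line uses \eqref{key}. In particular $\cC g_a-g=O_R(\eta z)$. The
definition of $W_a$ now yields
\[
K_ag_a-\cC g_a=\eta\int_Ic_a(\xi)(g^\xi-g)\,d\xi+O_R(\eta^2z).
\]
The two integrals cancel, apart from their ranges. On the other hand,
$g_{a'}(p,\lambda)=g_a(p^{1-\eta},\lambda)$, so Taylor's formula gives
\[
|g_{a'}-g+\eta\log p\;Dg|\le\eta^2\lambda\,(\log p)^2\max\{p^{-a},p^{-a'}\}
\le C\eta^2\lambda h_{a'}(p),
\]
with $C$ depending only on $\alpha$. Finally,
$z\le\lambda h_{a'}(p)\min\{p,p^{-\alpha/2}\}$. By \eqref{cbound} and \eqref{key},
$\|K_ag_a-g_{a'}\|_{a'}\le e_R\eta+C_R\eta^2$, where
\[
e_R=\sup_{p>0}\ \min\{p,p^{-\alpha/2}\}
\Big(|L(p)+\log p|+2\int_{I\triangle(I/p)}(1+\xi)^{-1-\alpha}d\xi\Big).
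\]
The expression in parentheses is at most $|\log p|+2/\alpha$. It tends to zero as
$R\to\infty$, uniformly on compact subsets of $(0,\infty)$. Hence $e_R\to0$.
\end{proof}

\begin{theorem}\label{tree}
For every $\alpha\in(0,1)$ there is a tree clock $d$ such that $d(s,t)$ is distributed as
$E(|t-s|)$ for all $s,t\in\R$.
\end{theorem}

\begin{proof}
For each integer $R\ge3$ choose $n=n(R)$ so large that $\eta=1-\alpha^{1/n}$ is
admissible in Lemma \ref{step} and $C_R\eta\le1/R$. Note that
$1-\alpha\le n\eta\le\log(1/\alpha)$. Put $a_k=(1-\eta)^k$, so that $a_n=\alpha$, and
define
\[
d_0(s,t)=|t-s|,\qquad d_{k+1}=K_{a_k}d_k,\quad 0\le k<n .
\]
Let $G_k$ be the transform of $d_k$. Since $G_0=g_1$, iterating Lemma \ref{step} gives
\begin{equation}\label{conv}
\max_{k\le n}\|G_k-g_{a_k}\|_{a_k}\le n\eta\,(e_R+1/R)\,e^{6n\eta/\alpha}
\longrightarrow0,\qquad R\to\infty .
\end{equation}
Take $R$ so large that this maximum is at most $1$. Letting $\lambda\downarrow0$ shows
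that $\EE d_k(0,\tau_p)\le2h_\alpha(p)$. The function $t\mapsto\EE d_k(0,t)$ is
subadditive, so for $t>0$ and $k\le n$,
\begin{equation}\label{mean}
\EE d_k(0,t)\le\frac2t\int_0^t\EE d_k(0,s)\,ds\le2e\,\EE d_k(0,\tau_{1/t})
\le4e\max\{t^{\alpha/2},t^2\}.
\end{equation}

Consequently the arrays $(d_n(s,t))_{s,t\in\mathbb Q}$ are tight, and converge in law
along a subsequence $R\to\infty$. By \eqref{mean} and
\begin{equation}\label{tri}
|d_n(s,t)-d_n(s',t')|\le d_n(s,s')+d_n(t,t'),
\end{equation}
the finite-dimensional distributions converge at all real times as well. The limit $d$ is
continuous in probability and invariant under translations and reflections. By
\eqref{conv}, \eqref{exp} and uniqueness of Laplace transforms, $d(s,t)$ is distributed as
$E(|t-s|)$. Hence $\EE d(s,t)^k=|t-s|^{\alpha k}\EE M^k$ for all $k$. Inequality
\eqref{tri} passes to the limit, so Kolmogorov's criterion provides a continuous
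modification. The pseudometric axioms and the four-point condition are closed
conditions, so they hold for $d$.
\end{proof}

\subsection{Weak mixing of the tree clock}

The last factor $W_a$ multiplies the whole metric, which might seem to rule out
ergodicity. However, each factor belongs to one copy of the tree, and the later steps
send distant times to different copies. We now make this precise.

Fix $0<\varepsilon\le\min\{1/8,1-\alpha\}$ and let
$m=\lfloor\varepsilon/\eta\rfloor\le n$. Expanding the last $m$ steps by \eqref{comb}
gives
\begin{equation}\label{unfold}
d_n(s,t)=\sum_{\beta\in\mathbb N_0^m}w_\beta\,d^\beta\big(y_\beta(s),y_\beta(t)\big).
\end{equation}
Here $y_\beta$ is a composition of $m$ comb coordinates and $w_\beta$ is a product of $m$
factors $W_a$. The $d^\beta$ are independent copies of $d_{n-m}$. They are independent of
the $\sigma$-field $\cF$ generated by the combs and factors of these $m$ steps. Put
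$x_\beta(s,t)=|y_\beta(t)-y_\beta(s)|$.

If we replace each $d^\beta$ by the ordinary distance and omit the factors, we obtain a
path $\gamma$ in a tree made of lines, one for each $\beta$, glued at points. The
geodesic from $\gamma(s)$ to $\gamma(t)$ has length $x_\beta(s,t)$ on the line $\beta$.

For $\delta\in(0,1)$, let $A_\delta(s,t)$ be the event that some index $\beta$ satisfies
\[
\big|x_\beta(s,t)-|t-s|\big|<\delta,\qquad w_\beta>1-\delta,\qquad
\sum_{\beta'\ne\beta}x_{\beta'}(s,t)^{\alpha/2}<\delta .
\]
Let $B(t)$ be the event that at least two of the numbers $x_\beta(0,t)$ exceed $1$.

\begin{lemma}\label{separate}
\begin{itemize}
\item[i)] For every $\delta$,
$\ \lim_{\varepsilon\to0}\liminf_{R\to\infty}\PP(A_\delta(0,\tau_1))=1$.
\item[ii)] For every $\varepsilon$ as above,
$\ \lim_{p\to0}\liminf_{R\to\infty}\PP(B(\tau_p))=1$.
\end{itemize}
\end{lemma}

\begin{proof}
The combs in different copies are independent and stationary, so Lemma \ref{children} can
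be applied repeatedly. Thus the nonzero $x_\beta(0,\tau_p)$ are distributed as
conditionally independent exponential variables. Their rates form the $m$th generation
of a branching Markov chain with ancestor $p$.

Let $P_0=p,P_1,\dots,P_m$ be the line of principal children. In case (a), $\log P_j$ is
multiplied by a number in $[1-2\eta,1]$. In case (b) it increases by $\log(1+\xi)$, where
$\xi=\rho/P_j$, and this has probability at most $2\eta\,d\xi/(\xi(\xi+2))$. If $J$ is
the sum of these increases, then
\begin{equation}\label{principal}
\max_{j\le m}|\log(P_j/p)|\le2\varepsilon|\log p|+J,\qquad\EE J\le C\varepsilon,
\end{equation}
with an absolute constant $C$.

i) Let $x_*(t)$ be the increment $x_\beta(0,t)$ of the principal index. This index is
defined pathwise: at each step we follow the common tooth if there is one, and the
backbone otherwise. Let $\varepsilon\to0$, with $R$ varying arbitrarily. By
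\eqref{principal}, $P_m\to p$ in probability. Hence, for $p\ge1$ and $\lambda\ge0$,
\[
\EE e^{-(p-1)\tau_1-\lambda x_*(\tau_1)}=\frac1p\,\EE e^{-\lambda x_*(\tau_p)}
=\frac1p\,\EE\frac{P_m}{P_m+\lambda}\longrightarrow\frac1{p+\lambda}.
\]
The limit is the Laplace transform of the pair $(\tau_1,\tau_1)$, so
$x_*(\tau_1)-\tau_1\to0$ in probability. The factors are independent of the combs, so by
\eqref{cbound} the principal weight has mean at least $1-2\varepsilon/\alpha$.

An exponential variable $x$ of rate $P$ satisfies $\EE x^{\alpha/2}\le h_\alpha(P)$.
Every non-principal member of generation $m$ descends from a side child of one of
$P_0,\dots,P_{m-1}$. Apply Lemma \ref{lyap} to generation $j$ with
$a=\alpha(1-\eta)^{m-j}\ge\alpha/2$, and note that $h_a(1)=1$. This gives
\[
\EE\sum_{\beta\text{ not principal}}x_\beta(0,\tau_1)^{\alpha/2}
\le m\,\frac{8\eta}\alpha\Big(1+\frac{12\eta}\alpha\Big)^m
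\le\frac{8\varepsilon}\alpha\,e^{12\varepsilon/\alpha}\longrightarrow0 .
\]

ii) By \eqref{principal}, $\max_jP_j\le p^{3/4}e^J$ for $p<1$. So all $P_j$ are at most
$p^{1/2}$ with probability tending to one as $p\to0$, uniformly in $R$. Let
$R\ge2p^{-1/2}$. If $P_j\le p^{1/2}$, the conditional probability that $P_j$ has a side
child with $\rho\in[p^{1/2},p^{1/4}]$ is at least
\[
\frac\eta\ell\int_{p^{1/2}}^{p^{1/4}}\frac{d\rho}{3\rho}\ge\frac\eta{24}\log\frac1p .
\]
The probability that all $P_j\le p^{1/2}$ and no such child is born is thus at most
$p^{m\eta/24}$, and $m\eta\to\varepsilon$ as $R\to\infty$. The first such child has rate
at most $2p^{1/4}$, and \eqref{principal} applies to its own principal line. So, with
probability tending to one, generation $m$ contains two members whose rates tend to zero
in probability. The corresponding exponential variables exceed $1$ with probability
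tending to one.
\end{proof}

\begin{theorem}\label{mixing}
The tree clock constructed in Theorem \ref{tree} is weakly mixing.
\end{theorem}

\begin{proof}
Let $S\ni0$ be a finite set with at least two points. Let $F$ be a Lipschitz function of
the matrix $(d(s,u))_{s,u\in S}$ with $|F|\le1$, and let $F_t$ be its translate. Such
functions span a dense subspace of $L^2$, so it is enough to prove
\begin{equation}\label{abel}
\lim_{p\to0}\ p\int_0^\infty e^{-pt}\,|\Cov(F_0,F_t)|\,dt=0 .
\end{equation}
We first work with $d_n$. Constants below depend only on $F$, $S$ and $\alpha$.

Fix $\delta<1/2$, smaller than one tenth of the least gap in $S$. Move each nonzero
point of $S$ by an independent uniform amount in $[-\delta,\delta]$. The resulting
differences have bounded densities and bounded supports. By Lemma \ref{separate} i) we can
therefore fix $\varepsilon$ such that, for every large $R$, some realization $S'$ of the
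perturbed set satisfies
\[
\PP(A(t))\ge1-\delta,\qquad\text{where }
A(t)=\bigcap_{s<u\text{ in }S'}A_\delta(s+t,u+t)\in\cF .
\]
This probability does not depend on $t$. By \eqref{mean}, replacing $S$ by $S'$ changes
$F_t$ by $O(\delta^{\alpha/2})$ in $L^1$.

On $A(t)$ a single index $\beta(t)$ serves all pairs. Indeed, let $r<s<u$ belong to
$S'+t$ and let $\beta$ serve $(r,u)$. Then
\[
x_\beta(r,s)\ge x_\beta(r,u)-x_\beta(s,u)>s-r-2\delta>\delta,
\]
so $\beta$ serves $(r,s)$, and likewise $(s,u)$. The real numbers $y_{\beta(t)}(s+t)$,
$s\in S'$, thus have mutual distances within $\delta$ of those in $S'$. After a
translation, and possibly a reflection, they are within $O(\delta)$ of the points of $S$.

On $A(t)$, let $\widetilde F_t$ be the value of $F$ at the matrix of
$d^{\beta(t)}$-distances between these numbers. By \eqref{unfold}, \eqref{mean} and the
invariance of $d_{n-m}$, on $A(t)$ we have
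\[
\EE\big[|F_t-\widetilde F_t|\,\big|\,\cF\big]=O(\delta),\qquad
\EE\big[\widetilde F_t\,\big|\,\cF\big]=c+O(\delta^{\alpha/2}).
\]
Here $F_t$ is computed with $S'$, and $c=\EE F(d_{n-m})$ is deterministic. On
$A(0)\cap A(t)\cap\{\beta(0)\ne\beta(t)\}$, the variables $\widetilde F_0$ and
$\widetilde F_t$ are conditionally independent given $\cF$.

Suppose instead that $A(0)\cap A(t)$ occurs and $\beta(0)=\beta(t)$. Then $\gamma(0)$ and
$\gamma(t)$ are both within $\delta$ of the line $\beta(0)$. The geodesic between them
has length less than $2\delta$ off that line, so $B(t)$ fails. Altogether, for $d_n$,
\[
|\Cov(F_0,F_t)|\le C\delta^{\alpha/2}+2\big(1-\PP(B(t))\big).
\]
Integrate against $pe^{-pt}dt$ and let $R\to\infty$ along the subsequence defining $d$.
The covariances converge for every $t$. Then let $p\to0$, using Lemma \ref{separate} ii),
and finally let $\delta\to0$. This proves \eqref{abel}.
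\end{proof}

\subsection{Stationary fractional versions of reversible processes}

The main theorem follows by running the Markov process on the tree.

\begin{theorem}\label{main}
Let $(T_t)$ be a Markov semigroup in the sense of Section \ref{sec2}.
\begin{itemize}
\item[i)] If $(T_t)$ is reversible, then for every $\alpha\in(0,1)$ it has a stationary
fractional version $Y$ of order $\alpha$, whose law is invariant under time reversal.
\item[ii)] If $(T_t)$ is reversible and ergodic, this version is weakly mixing.
\item[iii)] If $(T_t)$ has stationary fractional versions of arbitrarily small orders,
then it is reversible.
\end{itemize}
\end{theorem}

\begin{proof}
i) Condition on the tree clock $d$ of Theorem \ref{tree}. A finite set $S\subset\R$ spans
a finite tree with edge lengths, which is determined by the restriction of $d$ to $S$.
Choose a root and give it a state with law $\pi$. Moving away from the root, use the
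kernel $T_l$ on each edge of length $l$, independently over the edges. Let $Y(s)$ be the
state at the point labelled $s$.

Reversibility allows the root to be moved across any edge, so the resulting law does not
depend on the root. By the Chapman--Kolmogorov equation it is unchanged when an edge is
subdivided or an unlabelled branch is added. These laws are therefore consistent as $S$
varies. They are also measurable in $d$. Indeed, there are finitely many combinatorial
shapes, and for each shape the expectation of a product $\prod_sf_s(Y(s))$ of bounded
functions is continuous in the edge lengths, by strong continuity.

Kolmogorov's extension theorem defines $Y$ jointly with $d$. It inherits invariance under
translations and reflections from $d$. Since
\[
\EE[f(Y(s))g(Y(t))\mid d]=\int f\;T_{d(s,t)}g\,d\pi,
\]
taking expectations gives \eqref{version}.

ii) Let $F$ and $H$ be products of functions of $Y(s)$, $s\in S$, each bounded by one.
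Let $D_t$ be the distance between the subtrees spanned by $S$ and by $S+t$. Their
diameters have a law that does not depend on $t$, while $d(s,s+t)$ is distributed as
$t^\alpha M$. Hence $D_t\to\infty$ in probability. When $D_t>0$,
\[
\EE[FH_t\mid d]=\int v\;T_{D_t}u\,d\pi .
\]
Here $u$ and $v$ are the conditional expectations of $F$ and $H_t$, given the state at the
corresponding end of the segment that joins the two subtrees.

If the first subtree has diameter at most $K$, then $u$ belongs to a fixed compact subset
of $L^2(\pi)$, namely a continuous image of finitely many cubes of edge lengths. The
convergence $T_lu\to\pi(u)$ as $l\to\infty$ is uniform on this set. Since
$\pi(u)=\EE[F\mid d]$ and $\pi(v)=\EE[H_t\mid d]$, it follows that
\[
\Cov(F,H_t)-\Cov\big(\EE[F\mid d],\,\EE[H_t\mid d]\big)\longrightarrow0 .
\]
Theorem \ref{mixing} and the density of linear combinations of such products complete the
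proof.

iii) Suppose that a version of order $\alpha$ exists, and work in complex $L^2(\pi)$. The
function $\langle T^\alpha_tf,f\rangle=\EE[f(Y(t))\overline{f(Y(0))}]$, $t\ge0$, extends
to a continuous positive definite function on $\R$. By Bochner's theorem its Laplace
transform $z^{\alpha-1}\langle(z^\alpha-\cG)^{-1}f,f\rangle$ has nonnegative real part for
$\operatorname{Re}z>0$. Taking $f=(z^\alpha-\cG)g$, with $g$ in the domain of $\cG$, gives
\[
\operatorname{Re}\big(|z|^{2\alpha}z^{-1}\|g\|^2
+z^{\alpha-1}\langle g,-\cG g\rangle\big)\ge0 .
\]
Letting $z\to\pm i$, we obtain
\[
|\operatorname{Im}\langle g,-\cG g\rangle|
\le\tan(\pi\alpha/2)\,\operatorname{Re}\langle g,-\cG g\rangle .
\]
If this holds for arbitrarily small $\alpha$, then $\cG$ is symmetric. A symmetric
generator of a contraction semigroup is self-adjoint.
\end{proof}

\begin{remark}
Pearson diffusions with a stationary distribution are reversible and ergodic. Theorem
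\ref{main} therefore gives stationary, weakly mixing versions of all the corresponding
fractional Pearson diffusions.
\end{remark}

\begin{remark}
Condition \eqref{version} prescribes only two-dimensional distributions, and the tree clock
was obtained as a subsequential limit. We do not prove uniqueness of that limit,
self-similarity of its joint distributions, or mixing in a stronger sense.
\end{remark}

\subsection{Correlation structure of the stationary fractional Bessel process}

Return to the generator \eqref{gen}. The gamma distribution $\pi$ has mean
$\bar x=(\nu+1)/|\mu|$ and variance $(\nu+1)/(2\mu^2)$. Let $\varrho$ be the spectral
measure of $-\cG$ associated with the function $x-\bar x$.

\begin{theorem}\label{bessel}
Let $\mu<0$, $\nu>-1$, $\nu\ne-1/2$ and $\alpha\in(0,1)$. There is a strictly stationary,
time-reversible and weakly mixing process $(Y_\alpha(t),\,t\in\R)$ with the following
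properties.
\begin{itemize}
\item[i)] For all $s<t$, the pair $(Y_\alpha(s),Y_\alpha(t))$ has density
$\pi(y)\,p_\alpha(x,t-s;y)$ at $(y,x)$.
\item[ii)] Almost surely its path is continuous and is constant on no interval.
\item[iii)] Let $f\in L^1(\pi)$, $\Delta>0$, and let $F$ be integrable with respect to
$\pi(y)p_\alpha(x,\Delta;y)$. Almost surely, as $T,N\to\infty$,
\begin{gather*}
\frac1T\int_0^Tf(Y_\alpha(t))\,dt\to\pi(f),\\
\frac1N\sum_{k=1}^NF\big(Y_\alpha((k-1)\Delta),Y_\alpha(k\Delta)\big)\to
\iint F(y,x)\,\pi(y)p_\alpha(x,\Delta;y)\,dx\,dy .
\end{gather*}
\item[iv)] For all $s\in\R$ and $t\ge0$,
\[
\mathrm{Corr}\big(Y_\alpha(s),Y_\alpha(s+t)\big)
=\frac{2\mu^2}{\nu+1}\int\mathcal E_\alpha(-\lambda t^\alpha)\,\varrho(d\lambda),
\]
and this is asymptotic to $\dfrac{2\nu+3}{2\mu^2\,\Gamma(1-\alpha)}\,t^{-\alpha}$ as
$t\to\infty$.
\end{itemize}
\end{theorem}

\begin{proof}
The Bessel semigroup is reversible and ergodic, so Theorem \ref{main} gives the process
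and i).

The stationary Bessel process satisfies $d(X^2)=(2\nu+2+2\mu X)dt+2X\,dB$ and has finite
moments of all orders. The Burkholder--Davis--Gundy inequality gives
$\EE|X^2(u)-X^2(0)|^{2k}\le C_k(u^k+u^{2k})$. Therefore
\[
\EE|Y_\alpha^2(t)-Y_\alpha^2(s)|^{2k}\le C'_k|t-s|^{\alpha k},\qquad|t-s|\le1,
\]
and $Y_\alpha$ has a continuous modification. By i), its values at distinct rational times
are almost surely distinct. This proves ii). Part iii) is Birkhoff's theorem.

The formula in iv) follows from \eqref{version} and the spectral theorem. The function
$x^2$ belongs to the domain of $\cG$, and $-\cG x^2=2|\mu|(x-\bar x)$. Hence
\[
\int\frac{\varrho(d\lambda)}\lambda=\frac{\Cov_\pi(x,x^2)}{2|\mu|}
=\frac{(\nu+1)(2\nu+3)}{4\mu^4}.
\]
The function $u\,\mathcal E_\alpha(-u)$ is bounded on $[0,\infty)$ and tends to
$1/\Gamma(1-\alpha)$. Dominated convergence gives the asymptotic formula.
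\end{proof}

Thus $Y_\alpha$ is long-range dependent in the classical sense: it is stationary and its
correlation function is not integrable. By iii), integrals against the fractional
transition density can be estimated consistently from one discretely observed path.

\section{Application to queueing theory}\label{sec4}

Positive recurrent birth and death queues, such as the stable $M/M/1$ and $M/M/c$ queues,
are reversible and ergodic. By Theorem \ref{main}, the transition probabilities of the
stable fractional $M/M/1$ queue of \cite{CPP} are those of a stationary, weakly mixing
process, for every $\alpha\in(0,1)$.

The heavy-traffic workload of the two-queue polling system of \cite{CPR} is a constant
multiple of a Bessel process with constant drift. When this drift is negative, Theorem
\ref{bessel} gives a stationary counterpart of the fractional workload model of
\cite{Pap}. The polling system itself behaves differently. For Markov chains, a single
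order $\alpha$ already imposes detailed balance on certain edges.

\begin{prop}\label{edge}
Consider a Markov chain on a countable set, with bounded total jump rates, rate matrix
$Q=(q(x,y))$ and invariant distribution $\pi$. Call distinct states $x,y$ neighbours if
$q(x,y)+q(y,x)>0$. If the chain has a stationary fractional version of some order
$\alpha\in(0,1)$, then
\[
\pi(x)q(x,y)=\pi(y)q(y,x)
\]
for all neighbours $x,y$ that have no common neighbour.
\end{prop}

\begin{proof}
As $t\to0$, we have $T^\alpha_t=\mathrm{Id}+t^\alpha Q/\Gamma(1+\alpha)+O(t^{2\alpha})$ in
the operator norm on bounded functions. Outside an event of probability $O(t^{2\alpha})$,
any two of $Y(0),Y(t),Y(2t)$ are therefore equal or neighbours. Let $\chi(x,y)=1$,
$\chi(y,x)=-1$, and let $\chi$ vanish on all other pairs. Outside the exceptional event,
\[
\chi(Y(0),Y(t))+\chi(Y(t),Y(2t))=\chi(Y(0),Y(2t)).
\]
If two of the three states coincide, this follows from antisymmetry. Otherwise they form a
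triangle, which cannot contain both $x$ and $y$, so all terms vanish. Taking expectations,
\[
(2-2^\alpha)\,t^\alpha\big(\pi(x)q(x,y)-\pi(y)q(y,x)\big)=O(t^{2\alpha}),
\]
and the claim follows.
\end{proof}

\begin{cor}
Consider a stable two-queue polling system with exhaustive service, Poisson arrivals, and
exponential service and switchover times. The Markov chain formed by the two queue
lengths and the state of the server has no stationary fractional version of any order
$\alpha\in(0,1)$.
\end{cor}

\begin{proof}
Let both queues contain two customers. Let $x$ be the state in which the server is
switching to the first queue, and $y$ the state in which it is serving that queue. Then
$\pi(x)q(x,y)>0$ and $q(y,x)=0$. A switchover begins only at an empty queue. Hence every
neighbour of $x$ other than $y$ has the same server state as $x$, and every neighbour of
$y$ other than $x$ has the same server state as $y$. So $x$ and $y$ have no common
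neighbour, and Proposition \ref{edge} applies.
\end{proof}

The obstruction is the one-way motion of the server. The heavy-traffic limit averages
this motion out, and the remaining workload diffusion is reversible. We do not claim that
$Y_\alpha$ is itself the scaling limit of a queueing system.

\end{document}
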